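\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{mydef}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\Lup}{\overline{\Lambda}}
\newcommand{\Llow}{\underline{\Lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropy of Proximal Splitting Algorithms on Spheres\\ and Other Riemannian Manifolds}
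\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a positive upper curvature bound, prox mappings of convex functions are only almost nonexpansive. We determine how much topological entropy this violation can produce. On a ball of radius $\delta<\pi/4$ in the unit $n$-sphere, the supremum of the entropy of compositions of $N$ prox mappings is exactly $N(n-1)\log\sec 2\delta$ for every even $N\geq4$. It is zero for $N\le2$ and positive for $N\ge3$. On an arbitrary Riemannian manifold the leading term for small balls and even $N\ge4$ is given by the positive part of the Jacobi operator. A manifold has nonpositive curvature if and only if proximal splitting with three convex functions has zero entropy on all small balls. The upper estimates require no smoothness of the functions and rest on the Kneser--Poulsen theorem for continuous contractions.
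\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H09, 37B40, 53C21. Secondary 49M27, 53C22, 90C25.}

\section{Fundamentals of Regular Balls}

Let $(G,d)$ be a complete, connected, smooth Riemannian manifold of dimension $n\geq2$. Convexity is always geodesic convexity, and $\log_y$ is the inverse of $\exp_y$ away from the cut locus.

\begin{mydef}
A closed ball $D=\Ball_\delta(\xbar)$ is \emph{regular} if any two of its points are joined by a unique minimizing geodesic, this geodesic lies in $D$, the function $d^2$ is smooth near $D\times D$, and there is a $c>0$ with $\Hess d(x,\cdot)^2\geq c$ on $D$ for all $x\in D$.
\end{mydef}

A regular ball is a $2$-uniformly convex space with constant $c$. All small balls around a given point are regular. If $G$ is CAT$(\kappa)$ with $\kappa>0$, then every ball of radius $\delta<\pi/(4\sqrt\kappa)$ is regular, by Hessian comparison; compare \cite[Proposition 3.1]{Ohta}.

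From now on $D$ is regular. For $f\colon D\to\Rbb\cup\{+\infty\}$ proper, convex and lower semicontinuous, put
\[
\prox_f(x):=\argmin_{y\in D}\ f(y)+\tfrac12d(x,y)^2 .
\]
The step size has been absorbed into $f$. When $f$ is the indicator function $\iota_C$ of a closed convex set, this is the projector $P_C$. Proximal splitting for $N$ such functions iterates the mapping
\begin{equation}\label{e:T}
T=\prox_{f_N}\circ\dots\circ\prox_{f_1}\colon D\to D .
\end{equation}

Lauster and Luke \cite{LL}, building on \cite{BLL}, show that in a CAT$(\kappa)$ space a prox mapping is $\alpha$-firmly nonexpansive at minimizers up to a violation of order $\kappa\delta^2$. They deduce local linear convergence from metric subregularity when the $f_j$ have a common minimizer, and they leave the inconsistent case open. Sufficient conditions for convergence in that case appear in \cite{LTT} for Euclidean spaces and in \cite{LM} for metric spaces. In the negative direction, cycles of three projectors have no variational characterization \cite{BCC}, and Lytchak and Petrunin \cite{LP} found three projectors in a Hadamard space whose composition is not asymptotically regular. The mappings in these negative results are nonexpansive, so nearby orbits stay close forever.

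We ask \emph{how complicated the iteration can become because of the violation}. The usual measure of this is the topological entropy
\[
h(T):=\lim_{r\searrow0}\limsup_{\ell\to\infty}\tfrac1\ell\log s(\ell,r),
\]
where $s(\ell,r)$ is the largest number of orbit segments of length $\ell$ any two of which are more than $r$ apart at some time. Nonexpansive mappings of compact spaces have zero entropy, and $h(T^q)=qh(T)$; see \cite[Chapter 7]{Walters}. Define
\[
H_N(D):=\sup\{h(T)\mid T\text{ is of the form \eqref{e:T}}\}.
\]
Curvature enters through the Jacobi operator $R_v=R(\cdot,v)v$, with the sign for which it is positive semidefinite on spheres. Writing $\tr_+$ for the sum of the positive eigenvalues, let
\[
\rho(x):=\max\{\tr_+R_u\mid u\in T_xG,\ |u|=1\}.
\]
Thus $\rho(x)>0$ exactly when some sectional curvature at $x$ is positive. If none is negative, $\rho(x)$ is the largest Ricci curvature at $x$.

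\begin{thm}[entropy of proximal splitting]\label{t:main}
Let $D=\Ball_\delta(\xbar)$ be regular.
\begin{enumerate}[(i)]
\item $H_1(D)=H_2(D)=0$.
\item If $G$ is CAT$(\kappa)$ with $\kappa>0$ and $\delta<\pi/(4\sqrt\kappa)$, then
\[
H_N(D)\leq N(n-1)\log\sec(2\delta\sqrt\kappa).
\]
On the sphere of curvature $\kappa$, equality holds for every even $N\geq4$, and for odd $N\geq3$ the reverse inequality holds with $N-1$ in place of the factor $N$.
\item For arbitrary $G$ and $\xbar$ there are $C,\delta_0>0$ such that, for all $\delta<\delta_0$ and $N\geq3$,
\[
4\lfloor N/2\rfloor\rho(\xbar)\delta^2-CN\delta^3\ \leq\ H_N(D)\ \leq\ 2N\rho(\xbar)\delta^2+CN\delta^3 .
\]
\item If $G$ has nonpositive sectional curvature, then $H_N(D)=0$ for all $N$. Conversely, if every point is the center of arbitrarily small balls with $H_3=0$, then $G$ has nonpositive sectional curvature.
\end{enumerate}
The lower bounds remain true when the $f_j$ are required to be smooth and strongly convex.
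\end{thm}

This is derived in Section \ref{s:split} from Theorems \ref{t:upper} and \ref{t:lower}, which hold on every regular ball. Theorem \ref{t:proj} shows that three projectors already give positive entropy in arbitrarily small balls of the $3$-sphere. For odd $N$ we do not determine the sharp constant.

\section{Proximal Mappings at Small Scales}

\subsection{Derivatives of the Squared Distance}
The gradient of $\frac12d(x,\cdot)^2$ at $y$ is $-\log_yx$. For $x,y\in D$ let $Q(x,y)\colon T_yG\to T_yG$ be the Hessian of this function at $y$, and let $B(x,y)\colon T_xG\to T_yG$ be the differential of $\log_y$ at $x$. Then $Q\geq c/2$, the operator $B$ is invertible, and $Q(x,x)=B(x,x)=\Id$. Symmetry of mixed derivatives gives $B(y,x)=B(x,y)^*$.

For a linear mapping $A$ with singular values $\sigma_i$, put $\Phi(A):=\prod_i\max\{1,\sigma_i\}$. Our estimates are expressed through the continuous functions
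\begin{align*}
\Lup(x,y)&:=\log\Phi\big(Q(x,y)^{-1/2}\big)+\log\Phi\big(Q(x,y)^{-1/2}B(x,y)\big),\\
\Llow(x,y)&:=\log\Phi\big(Q(x,y)^{-1/2}B(x,y)\,Q(y,x)^{-1/2}\big).
\end{align*}

\begin{lemma}[curvature and expansion]\label{t:jacobi}
Let $x,y\in D$ and $v=\log_xy$. Identify tangent spaces along $[x,y]$ by parallel transport.
\begin{enumerate}[(i)]
\item $Q(x,y)$, $Q(y,x)$ and $B(x,y)$ fix $v$ and preserve $v^\perp$.
\item If the sectional curvature is at most $\kappa\geq0$ and $s:=\sqrt\kappa|v|<\pi/2$, then $\Lup(x,y)\leq(n-1)\log\sec s$. In constant curvature $\kappa$ one has $Q=s\cot s$ and $B=s/\sin s$ on $v^\perp$, and $\Llow(x,y)=(n-1)\log\sec s$.
\item Both $\Lup(x,y)$ and $\Llow(x,y)$ equal $\frac12\tr_+R_v+O(|v|^3)$, uniformly on $D\times D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider Jacobi fields $J$ along $t\mapsto\exp_x(tv)$, $t\in[0,1]$. If $J(0)=0$, then $Q(x,y)J(1)=J'(1)$. If $J(1)=0$, then $B(x,y)J(0)=-J'(1)$. This gives (i) and the formulas in constant curvature.

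If the curvature is at most $\kappa$, the Hessian and Rauch comparison theorems \cite{Petersen} give $Q\geq s\cot s$ and $\|B\|\leq s/\sin s$ on $v^\perp$, with both bounds read as $1$ when $s=0$. Hence
\[
e^{\Lup(x,y)}\leq\Big(\sqrt{\tfrac{\tan s}{s}}\Big)^{n-1}\Big(\sqrt{\tfrac{\tan s}{s}}\,\tfrac{s}{\sin s}\Big)^{n-1}=(\sec s)^{n-1}.
\]

For (iii), the Jacobi equation reads $J''+(R_v+O(|v|^3))J=0$. Up to errors $O(|v|^3)$ it follows that $Q(x,y)=Q(y,x)=\Id-\frac13R_v$ and $B(x,y)=\Id+\frac16R_v$. The three operators in the definitions of $\Lup$ and $\Llow$ are therefore $\Id+\frac16R_v$, $\Id+\frac13R_v$ and $\Id+\frac12R_v$, to the same order. The claim follows because singular values depend Lipschitz continuously on the operator.
\end{proof}

\subsection{Almost Firm Nonexpansiveness}
At small scales the whole violation comes from two linear mappings. Once these are removed, what remains is almost $\frac12$-firmly nonexpansive with vanishing violation, at every point of $D$.

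\begin{proposition}[local factorization]\label{t:local}
There are $C,\eta_0>0$, depending only on $D$, such that every $\prox_f$ is $C$-Lipschitz and has the following property. Let $y_0=\prox_fx_0$, $Q=Q(x_0,y_0)$ and $B=B(x_0,y_0)$. Let $x,x'\in D$ lie within $\eta\leq\eta_0$ of $x_0$, with images $y,y'$, and put
\[
a=Q^{-1/2}B(\log_{x_0}x'-\log_{x_0}x),\qquad b=Q^{1/2}(\log_{y_0}y'-\log_{y_0}y).
\]
Then $|b|^2\leq(1+C\eta)|a|^2-|a-b|^2$.
\end{proposition}
\begin{proof}
First let $x,x'\in D$ be arbitrary, and let $\gamma\colon[0,1]\to D$ be the geodesic from $y$ to $y'$. Convexity of $f$ and minimality of $y$ and $y'$ give
\[
\tfrac{d}{dt}\big|_{t=1}\tfrac12d(x',\gamma_t)^2\leq f(y)-f(y')\leq\tfrac{d}{dt}\big|_{t=0}\tfrac12d(x,\gamma_t)^2 .
\]
Subtracting the outer terms from $\frac{d}{dt}\big|_{t=1}\frac12d(x,\gamma_t)^2$, we obtain
\begin{equation}\label{e:mono}
\int_0^1\ip{Q(x,\gamma_t)\dot\gamma_t}{\dot\gamma_t}\,dt\leq\ip{\log_{y'}x'-\log_{y'}x}{\dot\gamma_1}.
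\end{equation}
In particular $\frac c2d(y,y')\leq(\max\|B\|)\,d(x,x')$, which is the Lipschitz bound.

Now suppose that $x,x'$ are within $\eta$ of $x_0$, so that $\gamma$ stays within $O(\eta)$ of $y_0$. Use normal coordinates at $x_0$ and $y_0$. Let $\xi$ and $\zeta$ be the coordinate differences $x'-x$ and $y'-y$. Then $|\zeta|=O(|\xi|)$ and
\[
\dot\gamma_t=\zeta+O(\eta|\xi|),\qquad Q(x,\gamma_t)=Q+O(\eta),\qquad \log_{y'}x'-\log_{y'}x=B\xi+O(\eta|\xi|).
\]
The metric is Euclidean up to $O(\eta)$, and all constants are uniform by compactness. Thus \eqref{e:mono} gives $\ip{Q\zeta}{\zeta}\leq\ip{B\xi}{\zeta}+O(\eta|\xi|^2)$, that is, $|b|^2\leq\ip ab+O(\eta|a|^2)$. Substituting $2\ip ab=|a|^2+|b|^2-|a-b|^2$ finishes the proof.
\end{proof}

\subsection{Tangent Mappings}
Let $Q$ be a positive definite operator on a Euclidean space, $B$ a linear mapping into that space, and $g$ a proper lower semicontinuous convex function on it. Define
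\[
\Pi[g;Q,B](w):=\argmin_z\ g(z)+\tfrac12\ip{Qz}{z}-\ip{Bw}{z}.
\]
For fixed $g$ this is continuous in $(Q,B,w)$. These mappings are the limits of prox mappings under magnification, and $g$ can be prescribed.

\begin{proposition}[realization]\label{t:tangent}
Let $x,y$ be interior points of $D$, let $Q=Q(x,y)$ and $B=B(x,y)$, and let $g\colon T_yG\to\Rbb$ be convex and Lipschitz. For small $r>0$ there are smooth strongly convex functions $f_r$ on $D$ such that the following limits hold as $r\searrow0$, locally uniformly in $w\in T_xG$.
\begin{enumerate}[(i)]
\item $r^{-1}\log_y\prox_{f_r}(\exp_xrw)\to\Pi[g;Q,B](w)$.
\item If $x\neq y$, $C_r=\{f_r\leq0\}$ and $Z=(\log_yx)^\perp$, then
$r^{-1}\log_yP_{C_r}(\exp_xrw)\to\Pi[g+\iota_Z;Q,B](w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Mollify $g$ to obtain smooth convex functions $g_r$ with the same Lipschitz bound and $|g_r-g|\leq r$. With $v=\log_yx$ and $z\in\log_yD$, define
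\begin{equation}\label{e:fr}
f_r(\exp_yz):=\ip vz+r^2g_r(z/r)+\sqrt r\,|z|^2+r^{-1}|z|^4 .
\end{equation}
We bound the Riemannian Hessians of the four terms, with $C$ independent of $r$. The first Hessian vanishes at $y$, so it is at least $-C|z|$. The second term is convex in the coordinates $z$ and has gradient $O(r)$, so its Hessian is at least $-Cr$. Since $|z|$ is the distance to $y$, the last two Hessians are at least $c\sqrt r$ and $2c|z|^2/r$. Now $C|z|\leq2c|z|^2/r+C^2r/(8c)$. Therefore $\Hess f_r\geq c\sqrt r-O(r)>0$ on $D$ for small $r$.

It suffices to prove the limits along sequences $r\to0$, $w_r\to w$. Write $x_r=\exp_x(rw_r)$ and, for $z\in r^{-1}\log_yD$,
\[
\Theta_r(z):=r^{-2}\Big(f_r(\exp_yrz)+\tfrac12d(x_r,\exp_yrz)^2-\tfrac12d(x_r,y)^2\Big).
\]
The domains exhaust $T_yG$, and $\Theta_r$ is convex along rays from $0$. In the Taylor expansion the terms $\pm r\ip vz$ cancel. Hence $\Theta_r$ converges locally uniformly to the strongly convex function $\Theta(z)=g(z)+\frac12\ip{Qz}z-\ip{Bw}z$.

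In case (i) let $Z_r$ be the whole domain of $\Theta_r$ and let $Z=T_yG$. In case (ii) let $Z_r$ be the zero set of $z\mapsto f_r(\exp_yrz)$. In both cases the point on the left of the asserted limit minimizes $\Theta_r$ over $Z_r$. For (ii) this holds because $f_r(x_r)\to\infty$, so that the projection of $x_r$ lies in $\{f_r=0\}$. Also, limits of points of $Z_r$ lie in $Z$, and every point of $Z$ is such a limit. For (ii) this follows from the locally uniform convergence $r^{-1}f_r(\exp_yrz)\to\ip vz$ and the intermediate value theorem, which also shows that $C_r\ne\emptyset$. Consequently
\[
\limsup_{r\to0}\ \min_{Z_r}\Theta_r\leq\min_Z\Theta\leq\Theta(0).
\]
On a large fixed sphere we have $\Theta_r>\Theta(0)+1>\Theta_r(0)$ for small $r$. By convexity along rays the same holds outside that sphere. The minimizers are therefore bounded, and each of their cluster points is the unique minimizer of $\Theta$ on $Z$.
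\end{proof}

\section{Upper Entropy Estimates}

\begin{thm}[upper bound]\label{t:upper}
Every mapping \eqref{e:T} satisfies
\[
h(T)\leq\sum_{j=1}^N\max_{x\in D}\Lup(x,\prox_{f_j}x).
\]
In particular $H_N(D)\leq N\max_{D\times D}\Lup$.
\end{thm}

The counting argument is the one behind the Margulis--Ruelle inequality \cite{Ruelle}. That inequality is for $C^1$ mappings, which send small balls approximately to ellipsoids, whereas $T$ is merely Lipschitz. In place of ellipsoids we use a theorem of Csik\'os \cite{Csikos}: \emph{if finitely many balls in a Euclidean space move continuously so that no distance between their centers ever increases, then the volume of their union does not increase.}

For a finite subset $S$ of an $n$-dimensional Euclidean space $E$, let $V_r(S)$ be the $2n$-dimensional volume of the union of the balls of radius $r$ in $E\times E$ with centers in $S\times\{0\}$. Doubling the dimension to turn a contraction into a motion is a known device; see \cite[Lemma 1]{BC}.

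\begin{lemma}[volume growth]\label{t:volume}
If $A\colon E\to E$ is linear, then $V_r(AS)\leq\Phi(A)V_r(S)$. If $\varphi\colon S\to E$ is $L$-Lipschitz with $L\geq1$, then $V_r(\varphi(S))\leq L^nV_r(S)$.
\end{lemma}
\begin{proof}
Suppose first that $L=1$. The distances between the points $(z\cos t,\varphi(z)\sin t)$, $z\in S$, are nonincreasing for $t\in[0,\pi/2]$. Csik\'os's theorem gives $V_r(\varphi(S))\leq V_r(S)$.

Next write $A=A_1A_2$, where $\|A_1\|\leq1$ and $A_2$ is symmetric with eigenvalues $\max\{1,\sigma_i\}$. The image under $A_2\oplus\Id$ of a ball of radius $r$ contains the ball of radius $r$ around the image of its center. Hence $V_r(AS)\leq V_r(A_2S)\leq(\det A_2)V_r(S)$, which is the first claim. For general $L$, compose the contraction $\varphi/L$ with $A=L\Id$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\Lambda$ be the asserted bound. Fix $q\geq1$ and $x_0\in D$. Let $x_0,x_1,\dots,x_{qN}$ be the images of $x_0$ under the successive prox mappings in $T^q$. Let $S\subset D\cap\Ball_r(x_0)$ be a finite set whose points have images under $T^q$ at mutual distances greater than $r$. Denote by $S_\ell\subset T_{x_\ell}G$ the image of $S$ after $\ell$ prox mappings, in normal coordinates. For fixed $q$, all these sets lie within $O(r)$ of the origin.

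By Proposition \ref{t:local}, $S_\ell$ is obtained from $S_{\ell-1}$ by applying first $Q^{-1/2}B$, then a $(1+O(r))$-Lipschitz mapping, and then $Q^{-1/2}$. Here $Q$ and $B$ are evaluated at $(x_{\ell-1},x_\ell)$. Lemma \ref{t:volume} therefore gives
\[
V_r(S_{qN})\leq2e^{q\Lambda}V_r(S_0)
\]
for all $r$ below a threshold that does not depend on $x_0$ or $S$.

Let $\omega$ be the volume of the unit ball of $\Rbb^{2n}$. Then $V_r(S_0)\leq\omega(2r)^{2n}$. For small $r$ the points of $S_{qN}$ are more than $r/2$ apart, so $V_r(S_{qN})\geq|S|\,\omega(r/4)^{2n}$. Thus $|S|\leq J:=2\cdot8^{2n}e^{q\Lambda}$. Taking $S$ maximal, we see that $T^q(D\cap\Ball_r(x_0))$ is covered by at most $J$ balls of radius $r$ centered in $D$.

Start with a cover of $D$ by $J_0$ such balls and apply this repeatedly. Every orbit segment of $T^q$ of length $\ell$ then stays within $r$ of one of at most $J_0J^{\ell-1}$ sequences. Since $r$ can be arbitrarily small, $qh(T)=h(T^q)\leq\log J$. Divide by $q$ and let $q\to\infty$.
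\end{proof}

\section{Lower Entropy Estimates}

In this section $N\geq3$ and $N':=2\lfloor N/2\rfloor$.

\begin{thm}[lower bound]\label{t:lower}
$H_N(D)\geq N'\max_{D\times D}\Llow$. This remains true if only smooth strongly convex functions are admitted.
\end{thm}

The iterates will jump back and forth between two points, which stretches a small neighborhood. A bounded number of further steps folds the stretched set over itself as often as needed. This requires a long list of different functions, and we store the list in $N$ functions along a periodic orbit of large period.

We first do this for tangent mappings on $\Rbb^m$, with the following data. Let $1\leq k<m$, and let $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$ have positive entries with $\sigma_1,\dots,\sigma_k>1$ and $\sigma_m\geq1$. Let $\Gamma$ be symmetric positive definite with $\Gamma_{1m}=0$. Put
\begin{equation}\label{e:data}
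(Q_j,B_j)=(\Id,\Sigma)\quad(1\leq j\leq N'),\qquad (Q_N,B_N)=(\Gamma,\Gamma)\quad\text{if $N$ is odd}.
\end{equation}
Extend these data $N$-periodically and write $\Pi_j[g]=\Pi[g;Q_j,B_j]$. For $j\leq N'$, the mapping $\Pi_j[g]$ is $\Sigma$ followed by the Euclidean prox mapping of $g$. For odd $N$ we have $\Pi_N[0]=\Id$.

\subsection{Folding}

\begin{lemma}[folding at bounded cost]\label{t:fold}
There are $a_i,b_i>0$, depending only on $\Sigma$ and $k$, such that for every integer $L>4k$ and every bounded set $K\subset\Rbb^m$ the mapping
\begin{equation}\label{e:F}
F_L(w):=\sum_{i=1}^ka_i\sin\big(b_i\sigma_i^Lw_i\big)e_i
\end{equation}
agrees on $K$ with a composition of $L$ mappings $\prox_\varphi\circ\,\Sigma$, where each $\varphi\colon\Rbb^m\to\Rbb$ is convex and Lipschitz.
\end{lemma}
\begin{proof}
At first allow any proper lower semicontinuous convex $\varphi$. Let $U=\spn(e_1,\dots,e_k)$, and for $i\leq k$ let $U_i=U\cap e_i^\perp$. The Hessian of
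\[
\psi_i(w)=\tfrac14|w|^2+\tfrac14\sin w_i\sin w_m
\]
lies between $\frac14$ and $\frac34$. By Moreau's theorem \cite{Moreau}, a nonexpansive gradient of a convex function is a prox mapping, so $\nabla\psi_i$ is one. Apply the four prox mappings
\[
\nabla\psi_i,\qquad P_{U_i+\Rbb e_m},\qquad P_{U_i+\Rbb(e_i+e_m)},\qquad P_U
\]
in this order, each preceded by $\Sigma$, to a point $w\in U$. The first step gives $\frac12\Sigma w+\frac14\sin(\sigma_iw_i)e_m$. The final point lies in $U$. Its $i$th coordinate is $\frac18\sigma_i\sigma_m^2\sin(\sigma_iw_i)$, and its $l$th coordinate is $\frac12\sigma_l^4w_l$ for $l\le k$, $l\neq i$.

Now take $L-4k$ steps $P_U\circ\Sigma$, followed by these four steps for each $i=1,\dots,k$. The result has the form \eqref{e:F}, with constants independent of $L$.

Finally, replace each $\varphi$ by its Lipschitz envelope $\inf_z(\varphi(z)+R|\cdot-z|)$. A subgradient of $\varphi$ of norm at most $R$ is a subgradient of the envelope at the same point. Hence the prox mapping is unchanged wherever $|w-\prox_\varphi w|\leq R$. For large $R$ the composition is unchanged on $K$.
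\end{proof}

\subsection{Periodic Orbits}
Spreading a long composition along a slow periodic motion is an idea from the study of mappings close to the identity; see \cite{Turaev,BGH}, where it is traced to Ruelle and Takens. Here the periodic motion must itself be generated by convex functions. We obtain it from the fact that products of positive definite matrices can rotate (compare \cite{Ballantine}). This is where $N\geq3$ is needed.

\begin{lemma}[orbits of large period]\label{t:clock}
For every sufficiently large integer $q$ there are $qN$-periodic sequences of points $z_\ell\in\Rbb^m$ and of affine functions $\alpha_\ell$ such that $\nabla\alpha_\ell=B_\ell z_{\ell-1}-Q_\ell z_\ell$ and
\begin{equation}\label{e:strict}
\alpha_\ell(z_\ell)>\alpha_{\ell'}(z_\ell)\qquad\text{whenever }\ell'\equiv\ell \bmod N\text{ and }\ell'\not\equiv\ell\bmod qN .
\end{equation}
\end{lemma}
\begin{proof}
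Let $E=\spn(e_1,e_m)$. The compressions $\widehat Q_j,\widehat B_j$ of $Q_j,B_j$ to $E$ are diagonal, with $\widehat B_j\geq\widehat Q_j$. We construct symmetric matrices $W_j$ with $0<W_j<\widehat Q_j^{-1}$ such that, for $M_j=W_j\widehat B_j$, the product $M=M_N\cdots M_1$ is conjugate to the rotation by $2\pi/q$.

Fix $\mu\in(1,\sigma_1)$ and $b>0$ with $b^2<1-\mu/\sigma_1$. For small $t>0$ put
\[
W_1=\begin{pmatrix}\mu_t/\sigma_1&tb\\ tb&(1-t^2)/\sigma_m\end{pmatrix},\qquad
W_2=\begin{pmatrix}\mu/\sigma_1&-tb\\ -tb&(1-t^2)/\sigma_m\end{pmatrix},
\]
and $W_j=\diag(\mu^{-2/(N-2)},1-t^2)\widehat B_j^{-1}$ for $3\le j\le N$. The number $\mu_t$ is determined by the condition $\det M=1$, which reads
\[
\big(\mu_t(1-t^2)-t^2b^2\sigma_1\sigma_m\big)\big(\mu(1-t^2)-t^2b^2\sigma_1\sigma_m\big)\mu^{-2}(1-t^2)^{N-2}=1 .
\]
So $\mu_t=\mu+O(t^2)$ depends continuously on $t$. All $W_j$ are positive definite for small $t$, and $W_j<\widehat Q_j^{-1}$ is clear for $j\geq3$. For $j=1,2$, the matrix $\Id-W_j$ has positive diagonal entries and determinant at least $t^2(1-\mu/\sigma_1-b^2-O(t^2))>0$. Multiplying out,
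\[
M=\Id+\,tb(\mu-1)\begin{pmatrix}0&\sigma_m/\mu^2\\ -\sigma_1&0\end{pmatrix}+O(t^2).
\]
The displayed matrix has nonzero imaginary eigenvalues. Since $\det M=1$, the eigenvalues of $M$ are $e^{\pm i\theta(t)}$, with $\theta(t)>0$ continuous and $\theta(t)\to0$ as $t\to0$. For every large $q$ we may therefore choose $t$ with $\theta(t)=2\pi/q$.

Extend the matrices $N$-periodically, choose $z_0\in E\setminus\{0\}$, and put $z_\ell=M_\ell z_{\ell-1}$. This sequence has period $qN$. Since the $M_j$ are invertible, $z_\ell\neq z_{\ell'}$ for the indices in \eqref{e:strict}. Let $p_\ell=B_\ell z_{\ell-1}-Q_\ell z_\ell$ and $\Delta_\ell=W_\ell^{-1}-\widehat Q_\ell>0$. The orthogonal projection of $p_\ell$ onto $E$ is $\Delta_\ell z_\ell$. Set
\[
\alpha_\ell(z)=\tfrac12\ip{\Delta_\ell z_\ell}{z_\ell}+\ip{p_\ell}{z-z_\ell}.
\]
For $\ell'\equiv\ell\bmod N$ we have $\alpha_\ell(z_\ell)-\alpha_{\ell'}(z_\ell)=\frac12\ip{\Delta_\ell(z_\ell-z_{\ell'})}{z_\ell-z_{\ell'}}$, and \eqref{e:strict} follows.
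\end{proof}

\begin{proposition}[folding with $N$ functions]\label{t:model}
For every sufficiently large $q$ and every bounded $K\subset\Rbb^m$ there are convex Lipschitz functions $g_1,\dots,g_N$, a point $z_0$ and a number $\tau>0$ such that
\[
\big(\Pi_N[g_N]\circ\dots\circ\Pi_1[g_1]\big)^q(z_0+\tau w)=z_0+\tau F_{qN'}(w)\qquad\forall w\in K .
\]
\end{proposition}
\begin{proof}
By Lemma \ref{t:fold} there are convex Lipschitz functions $\varphi_1,\dots,\varphi_{qN}$ with
\[
\Pi_{qN}[\varphi_{qN}]\circ\dots\circ\Pi_1[\varphi_1]=F_{qN'}\quad\text{on }K.
\]
If $N$ is odd, we take $\varphi_\ell=0$ whenever $N$ divides $\ell$. With $z_\ell,\alpha_\ell$ from Lemma \ref{t:clock}, define
\[
\beta_\ell(z)=\alpha_\ell(z)+\tau^2\varphi_\ell\Big(\frac{z-z_\ell}{\tau}\Big),\qquad g_j=\max_{0\leq i<q}\beta_{j+iN}.
\]
The $g_j$ are convex and Lipschitz. As $\tau\to0$, we have $\beta_\ell\to\alpha_\ell$ locally uniformly, because $\varphi_\ell$ is Lipschitz. Let $\ell\equiv j\bmod N$. By \eqref{e:strict}, for small $\tau$ the equality $g_j=\beta_\ell$ holds on a neighborhood of $z_\ell$ that does not depend on $\tau$.

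Substitute $z=z_\ell+\tau\zeta$ in the objective that defines $\Pi_\ell[\beta_\ell](z_{\ell-1}+\tau w)$. By the formula for $\nabla\alpha_\ell$, the objective becomes
\[
\tau^2\big(\varphi_\ell(\zeta)+\tfrac12\ip{Q_\ell\zeta}\zeta-\ip{B_\ell w}\zeta\big)
\]
plus terms independent of $\zeta$. Its minimizer is thus $z=z_\ell+\tau\Pi_\ell[\varphi_\ell](w)$. For $w$ in a bounded set and $\tau$ small, the inequality $g_j\geq\beta_\ell$ is an equality at this point. Hence
\[
\Pi_j[g_j](z_{\ell-1}+\tau w)=z_\ell+\tau\Pi_\ell[\varphi_\ell](w).
\]
Compose these identities for $\ell=1,\dots,qN$ and use $z_{qN}=z_0$.
\end{proof}

\subsection{Horseshoes}
The entropy of \eqref{e:F} survives uniformly small perturbations. Results of this kind are well known \cite{MZ}, and we prove the version needed here.

\begin{lemma}[persistence of entropy]\label{t:horseshoe}
Let $a>0$ and $F(w)=\sum_{i=1}^ka_i\sin(\nu_iw_i)e_i$ on $K=[-a,a]^n$, with $a_i\geq2a$ and $a\nu_i\geq3\pi$. Let $S\colon D\to D$ be continuous. Let $\chi$ be a continuous injection into $D$, defined on a set $U$ with $K\subset U\subset\Rbb^n$. Suppose that $S\circ\chi=\chi\circ\widetilde F$ on $K$, where $\widetilde F\colon K\to U$ is continuous and $|\widetilde F-F|\leq a$. Then
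\[
h(S)\geq\sum_{i=1}^k\log\frac{a\nu_i}{2\pi}.
\]
\end{lemma}
\begin{proof}
The interval $[-a,a]$ contains at least $a\nu_i/\pi-3/2\geq a\nu_i/(2\pi)$ disjoint closed intervals $I_i$ on which $\sin(\nu_i\,\cdot)$ increases from $-1$ to $1$. Consider all boxes $I_1\times\dots\times I_k\times[-a,a]^{n-k}$. Let $K_0,\dots,K_{\ell-1}$ be any sequence of these boxes, indexed modulo $\ell$. On their product consider the functions
\[
(w^0,\dots,w^{\ell-1})\mapsto\widetilde F_i(w^j)-w^{j+1}_i\qquad(1\leq i\leq n,\ 0\leq j<\ell).
\]
For $i\leq k$, such a function is $\leq0$ where $w_i^j$ is minimal and $\geq0$ where $w_i^j$ is maximal. For $i>k$, it is $\geq0$ where $w_i^{j+1}=-a$ and $\leq0$ where $w_i^{j+1}=a$. Each function thus changes sign between its own pair of opposite faces. By the Poincar\'e--Miranda theorem \cite{Kulpa} they have a common zero.

So every sequence of boxes is followed by an orbit of $S$. The images of the boxes under $\chi$ are compact and disjoint. Hence $h(S)$ is at least the logarithm of their number.
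\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
By continuity it suffices to show $H_N(D)\geq N'\Llow(x,y)$ for interior points $x\neq y$ with $\Llow(x,y)>0$. By Lemma \ref{t:jacobi}(i) and the singular value decomposition, there are linear isometries $O_x\colon\Rbb^n\to T_xG$ and $O_y\colon\Rbb^n\to T_yG$, both sending $e_n$ to the unit tangent of $[x,y]$, such that
\[
O_y^*\,Q(x,y)^{-1/2}B(x,y)Q(y,x)^{-1/2}\,O_x=\Sigma=\diag(\sigma_1,\dots,\sigma_n),\qquad\sigma_n=1 .
\]
Order the entries so that $\sigma_1,\dots,\sigma_k$ are those greater than $1$. Then $1\leq k<n$ and $\Llow(x,y)=\sum_{i\leq k}\log\sigma_i$.

Use $\Xi_x=Q(y,x)^{-1/2}O_x$ and $\Xi_y=Q(x,y)^{-1/2}O_y$ as linear coordinates on the two tangent spaces. For a step from $x$ to $y$, or from $y$ to $x$, the bilinear forms $\ip{Q\,\cdot}{\cdot}$ and $\ip{B\,\cdot}{\cdot}$ have the matrices $\Id$ and $\Sigma$. For a step from $x$ to $x$, both have the matrix $\Gamma=\Xi_x^*\Xi_x$, and $\Gamma e_n=e_n$. Let $x_0,\dots,x_{N'}$ be the alternating sequence $x,y,x,\dots,x$, and let $x_N=x$ if $N$ is odd. The steps of this closed polygon have the data \eqref{e:data} with $m=n$.

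Put $a=\frac12\min_ia_i$ and $K=[-a,a]^n$. For large $q$ take $g_j,z_0,\tau$ from Proposition \ref{t:model}. Apply Proposition \ref{t:tangent}(i) to each pair $(x_{j-1},x_j)$, with $g_j$ transferred to $T_{x_j}G$. Let $T_r$ be the composition of the resulting $N$ prox mappings, and let
\[
\chi_r(w)=\exp_x\big(r\,\Xi_x(z_0+\tau w)\big).
\]
Locally uniform convergence of continuous mappings is preserved under composition. Hence
\begin{equation}\label{e:limit}
\chi_r^{-1}\circ T_r^q\circ\chi_r\to F_{qN'}\quad\text{uniformly on }K\text{ as }r\searrow0 .
\end{equation}
For small $r$, Lemma \ref{t:horseshoe} applies to $T_r^q$ with $\nu_i=b_i\sigma_i^{qN'}$. It gives
\[
h(T_r)\geq N'\Llow(x,y)+\frac1q\sum_{i=1}^k\log\frac{ab_i}{2\pi}.
\]
The constants $a,b_i$ do not depend on $q$, and $q$ can be arbitrarily large.
\end{proof}

\begin{remark}[robustness]
If $f$ and $\tilde f$ are convex and $|f-\tilde f|\leq\eta$ on $D$, then strong convexity of the objectives gives $d(\prox_fx,\prox_{\tilde f}x)^2\leq4\eta/c$. By \eqref{e:limit}, the estimate for $h(T_r)$ therefore holds on a set of $N$-tuples of continuous convex functions that is open in the uniform norm. On the sphere this set contains tuples of polynomials, since strong convexity is preserved under $C^2$ approximation. So the semi-algebraic data proposed in \cite{LL} as a source of regularity do not exclude positive entropy.
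\end{remark}

\section{Proximal Splitting Methods}\label{s:split}

Besides \eqref{e:T}, the main theorem of \cite{LL} covers Krasnoselsky--Mann relaxations of a prox mapping, their compositions with a second prox mapping, and metric projected gradients. All three have the form
\begin{equation}\label{e:two}
T=\prox_f\circ\big(\beta\prox_g\oplus(1-\beta)\Id\big),\qquad\beta\in(0,1],
\end{equation}
where $\beta y\oplus(1-\beta)x$ is the point of $[x,y]$ at distance $\beta d(x,y)$ from $x$. The classical descent argument for alternating minimization applies to these mappings. For asymptotic regularity of compositions of two mappings in uniformly convex spaces, see \cite{ALN}.

\begin{proposition}[two functions]\label{t:two}
For proper, convex, lower semicontinuous $f$ and $g$, the mapping \eqref{e:two} has zero entropy.
\end{proposition}
\begin{proof}
Let $P$ be the inner mapping in \eqref{e:two}. Put $e=g$ if $\beta=1$, and otherwise
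\[
e(z)=\beta\min_{y\in D}\Big(g(y)+\frac{d(z,y)^2}{2(1-\beta)}\Big).
\]
Then $Px$ minimizes $e+\frac12d(x,\cdot)^2$. For $\beta<1$ this follows from the inequality $d(x,z)^2/\beta+d(z,y)^2/(1-\beta)\geq d(x,y)^2$, which is an equality at $z=\beta y\oplus(1-\beta)x$.

Along an orbit $x_{\ell+1}=Tx_\ell$, the numbers $E_\ell=f(x_\ell)+e(Px_\ell)+\frac12d(x_\ell,Px_\ell)^2$ are finite for $\ell\geq1$ and bounded below. Moreover,
\[
E_{\ell+1}\leq f(x_{\ell+1})+e(Px_\ell)+\tfrac12d(x_{\ell+1},Px_\ell)^2\leq E_\ell-\tfrac c4d(x_\ell,x_{\ell+1})^2 .
\]
Thus $d(T^\ell x,T^{\ell+1}x)\to0$ for all $x$. By dominated convergence, every invariant probability measure $\nu$ satisfies $\int d(x,Tx)\,d\nu=0$. So $\nu$ is carried by $\Fix T$ and has zero entropy. By the variational principle \cite[Theorem 8.6]{Walters}, $h(T)$ is the supremum of the entropies of these measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
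(i). Apply Proposition \ref{t:two} with $\beta=1$, and with $f=0$ when $N=1$.

(ii). Combine Theorems \ref{t:upper} and \ref{t:lower} with Lemma \ref{t:jacobi}(ii). The diameter of $D$ is at most $2\delta$, with equality on the sphere.

(iii). For small $\delta$, points $x,y\in D$ and $v=\log_xy$, we have $\tr_+R_v\leq4\delta^2\rho(\xbar)+O(\delta^3)$. This is an equality up to $O(\delta^3)$ when $x$ and $y$ are $\exp_{\xbar}(\pm\delta u)$ and $u$ attains $\rho(\xbar)$. By Lemma \ref{t:jacobi}(iii), applied on a fixed regular ball around $\xbar$, the maxima of $\Lup$ and $\Llow$ on $D\times D$ are both $2\rho(\xbar)\delta^2+O(\delta^3)$. Now use Theorems \ref{t:upper} and \ref{t:lower}.

(iv). In nonpositive curvature, Lemma \ref{t:jacobi}(ii) with $\kappa=0$ gives $\Lup=0$, so $H_N(D)=0$ by Theorem \ref{t:upper}. If some sectional curvature at $\xbar$ is positive, then (iii) gives $H_3(\Ball_\delta(\xbar))>0$ for all small $\delta$.
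\end{proof}

\begin{remark}[locally symmetric spaces]
If the curvature tensor is parallel, the Jacobi equation decouples in an eigenbasis of $R_v$, where $v=\log_xy$. An eigenvalue $s^2>0$ gives $Q=s\cot s$ and $B=s/\sin s$. A nonpositive eigenvalue gives $Q\geq1\geq B>0$. Hence $\Lup=\Llow$, and on every regular ball
\[
H_N(D)=N\max_{x,y\in D}\ \sum_{\lambda>0}\log\sec\sqrt\lambda\qquad(N\geq4\text{ even}),
\]
where $\lambda$ runs through the eigenvalues of $R_v$, with multiplicity.
\end{remark}

Cyclic projections are the special case of \eqref{e:T} in which all the functions are indicators. The construction carries over with the loss of one dimension.

\begin{thm}[cyclic projections]\label{t:proj}
Let $G$ be the sphere of curvature $\kappa$ and dimension $n\geq3$. Let $D$ be a ball of radius $\delta<\pi/(4\sqrt\kappa)$, and let $N\geq3$. Then
\[
\sup\ h(P_{C_N}\circ\dots\circ P_{C_1})\geq2\lfloor N/2\rfloor(n-2)\log\sec(2\delta\sqrt\kappa),
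\]
where the supremum is over nonempty closed convex sets $C_1,\dots,C_N\subset D$.
\end{thm}
\begin{proof}
Let $x\neq y$ be interior points of $D$ and $s=\sqrt\kappa\,d(x,y)$. Identify the normal spaces along $[x,y]$ with $\Rbb^{n-1}$ by parallel transport. Scale the coordinates so that the forms $Q(x,y)$ and $Q(y,x)$ become the identity. By Lemma \ref{t:jacobi}(ii), the polygon $x_0,\dots,x_N$ from the proof of Theorem \ref{t:lower} has, on these normal spaces, the data \eqref{e:data} with $\Sigma=(\sec s)\Id$ and with $\Gamma$ a multiple of $\Id$. Apply Proposition \ref{t:model} with $m=n-1$, $k=n-2$ and $K=[-a,a]^{n-1}$, where $a=\frac12\min_ia_i$. Extend each $g_j$ to be constant in the tangential direction.

If $N$ is even, consecutive vertices are distinct, and Proposition \ref{t:tangent}(ii) provides sets $C_j$. The limits of their magnified projectors ignore the tangential coordinate, take values in the normal space, and act there as $\Pi_j[g_j]$. Thus \eqref{e:limit} holds on $[-a,a]^n$, with the limit given by formula \eqref{e:F} read in $\Rbb^n$.

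If $N$ is odd, first move the vertex $x_0=x_N$ a little along $[x,y]$, so that consecutive vertices are distinct. By continuity of $\Pi[g;Q,B]$, a small enough displacement changes the limit in \eqref{e:limit} by less than $a/2$.

In both cases Lemma \ref{t:horseshoe} gives entropy at least $N'(n-2)\log\sec s-O(1/q)$. Let $q\to\infty$ and then $d(x,y)\to2\delta$.
\end{proof}

\section{Open Problems}
Two constants are left undetermined. For odd $N$ our polygon contains a step of length zero, and a polygon that does not lie on one geodesic may do better. We do not know $H_3$ exactly on any spherical ball. For cyclic projections with even $N$, the factor in Theorem \ref{t:proj} is $n-2$, while the upper bound has $n-1$.

A broader question is whether Theorem \ref{t:main}(iv) extends beyond manifolds. Must a locally compact CAT$(\kappa)$ space be locally CAT$(0)$ if all compositions of prox mappings on its small balls have zero entropy? Our argument finds the expansion in the second derivatives of the distance, and a singular space would require a substitute for these.

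\end{document}
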